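\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\He}{\mathrm{He}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Error Probability and Latency of Incremental Redundancy with Limitations on Trellis Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the best possible performance of length-$n$ codes, linear or not, whose $2^k$ messages are the closed paths of a tail-biting trellis with at most $2^\nu$ states. For symmetric finite-input memoryless channels with capacity $C$ and dispersion $V>0$, the state constraint changes the normal approximation in one way: an independent, nonnegative functional of a Brownian bridge is added to the Gaussian variable. The distribution of this functional is found explicitly. The resulting formula is both a converse and an achievability bound, up to $O(\log n)$ bits in $k$ and $\nu$ and $O(n^{-3})$ in probability. A single rate-compatible family attains it at all blocklengths $n\ge k/(2C)$. On binary-input output-symmetric channels the family is a punctured, time-varying, tail-biting convolutional code.

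It follows that trellis codes attain the dispersion of these channels if and only if $\nu/\sqrt n\to\infty$. For incremental redundancy with noiseless transmitter confirmation and $\nu/\log k\to\infty$, the excess of the minimum expected latency over $k/C$ is determined up to a factor $1+o(1)$ and $O(\log k)$ symbols. The memory needed to come within $O(\log k)$ symbols of the unconstrained latency is $(\frac12+o(1))\sqrt{(Vk/C)\ln k}$. A limiting form of the error formula is also proved for discrete memoryless channels with a unique positive dispersion.
\end{abstract}

\section{Introduction}
Tail-biting convolutional codes are nearly optimal at short blocklengths and lose this property as the blocklength grows. We first review what theory and practice have established about this transition, and then describe the results of this paper.

\subsection{Trellis Complexity in Information Theory}
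Viterbi \cite{Viterbi} bounded the error exponent of convolutional codes as a function of the constraint length. His converse reveals the message to the decoder outside a window and treats what remains as a block code. Forney \cite{Forney} developed this connection and compared block codes with terminated convolutional codes at equal decoding complexity. Ma and Wolf \cite{MaWolf} studied tail-biting, which avoids the rate loss of termination. Exponential bounds for tail-biting unit-memory codes appear in \cite{Hirasawa}.

A second line of work bounds the number of states in any trellis for a given code. Lafourcade and Vardy \cite{LV} showed that positive rate and positive relative distance require exponentially many states. For tail-biting trellises the basic tool is the cut-set, or square-root, bound \cite{CFV}. Reuven and Be'ery \cite{RB} gave bounds in terms of mutual information that also apply to nonlinear codes.

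Neither exponents nor distances describe a code that operates within $O(1/\sqrt n)$ of capacity. Without a complexity constraint, this regime is described by the normal approximation of Strassen \cite{Strassen} and Polyanskiy et al. \cite{PPV10}. We are not aware of an earlier result that determines its counterpart under a constraint on the number of states.

\subsection{Trellis Complexity in Practical Feedback Systems}
Systems using incremental redundancy (IR) operate in exactly this regime. With noiseless transmitter confirmation (NTC), $k$ bits can be delivered with expected latency $k/C+O(\log k)$, and no smaller latency is possible at this precision \cite{PPV11}. In particular, there is no penalty of order $\sqrt k$.

Chen, Williamson, Seshadri and Wesel \cite{CWSW} built IR-NTC systems from rate-compatible \cite{Hagenauer} tail-biting convolutional codes and compared them with a rate-compatible sphere-packing (RCSP) approximation. On a binary symmetric channel (BSC), their $64$-state code is close to RCSP for $k\le32$ but is worse than random coding at $k=64$. On the Gaussian channel, their $1024$-state code still follows the RCSP decoding error trajectory at $k=64$. They left open the design of codes that follow this trajectory at latencies of $200$ to $600$ symbols. Later studies with and without feedback also found that the memory must grow with the blocklength \cite{WCW,Coskun}.

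These observations raise three questions. How fast must the memory grow? What replaces the RCSP trajectory when the memory is smaller? Could a different trellis with the same number of states, perhaps nonlinear or with an uneven rate profile, do better than a convolutional code?

\subsection{Main Contributions}
We answer these questions asymptotically for codes whose messages are the closed paths of a tail-biting trellis with at most $2^\nu$ states. Unless stated otherwise, the channel is symmetric in the sense of Sec.~\ref{sec:review} and has $V>0$.
\begin{enumerate}
\item The minimum error probability is
\begin{equation}
\E\,Q\!\left(\frac{nC-k}{\sqrt{nV}}-T_a\right),\qquad a=\frac{\nu}{\sqrt{nV}},
\end{equation}
up to $O(\log n)$ bits in $k$ and $\nu$ and $O(n^{-3})$ in probability. Here $Q$ is the Gaussian tail function and $T_a\ge0$ has an explicit distribution that does not depend on the channel.
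\begin{itemize}
\item The converse covers nonlinear and time-varying trellises in any coordinate order.
\item One rate-compatible family attains the bound for all $n\ge k/(2C)$.
\item When $\nu$ and $nC-k$ are on the scale $\sqrt n$, the formula also gives the limiting error probability for discrete memoryless channels (DMCs) with a unique positive dispersion.
\end{itemize}
\item Let $\sigma=\sqrt{Vk/C}$ and $\nu/\log k\to\infty$. The minimum expected latency $\ell^*$ of IR-NTC satisfies
\begin{equation}
C\ell^*=k+(1+o(1))\,\sigma\,\E[T_{\nu/\sigma}]+O(\log k).
\end{equation}
\begin{itemize}
\item The penalty of order $\sqrt k$ that feedback removes returns whenever $\nu=O(\sqrt k)$.
\item The threshold for latency $k/C+O(\log k)$ is $\nu\sim\frac12\sigma\sqrt{\ln k}$.
\end{itemize}
\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:fixed} defines the model, states the converse and gives the distribution of $T_a$. Sec.~\ref{sec:codes} constructs the matching rate-compatible family. Sec.~\ref{sec:latency} treats expected latency and gives a numerical example. Sec.~\ref{sec:conclusion} discusses what remains open. The appendices contain all proofs.

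\section{The Trellis Constraint at Fixed Blocklength}
\label{sec:fixed}

\subsection{Review of the Normal Approximation}
\label{sec:review}
We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural logarithm. The channel is memoryless, with a finite input alphabet $\mc X$ and transition densities $W(y|x)$. Let $P$ be a capacity-achieving input distribution, let $q$ be its output density, and put
\begin{equation}
i(x;y)=\log\frac{W(y|x)}{q(y)},\qquad C=\E[i(X;Y)],\qquad V=\mathrm{Var}[i(X;Y)].
\end{equation}
We assume $V>0$ throughout. The variable $i(X;Y)$ is bounded above and satisfies $\E[2^{-i(X;Y)}]\le1$, so its moment generating function is finite near zero.

We call the channel \emph{symmetric} if the law of $i(x;Y)$ under $Y\sim W(\cdot|x)$ is the same for every $x\in\mc X$. All binary-input output-symmetric channels have this property, including the BSC, the erasure channel and the binary-input Gaussian channel. Constants $K,K_1,K_2$ and those implied by $O(\cdot)$ depend only on the channel unless stated otherwise.

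The normal approximation to the minimum error probability for $2^k$ messages at blocklength $n$ is $Q((nC-k)/\sqrt{nV})$. It approximates the probability that the information density of the whole block falls below $k$.

\subsection{Introducing the Trellis Constraint}
\begin{definition}
\label{def:trellis}
An $(n,k,\nu)$ trellis code consists of:
\begin{enumerate}
\item State sets $\mc S_0,\dots,\mc S_n$ with $\mc S_n=\mc S_0$, each of size at most $2^\nu$.
\item For each $j$, a finite set of edges from $\mc S_{j-1}$ to $\mc S_j$ with labels in $\mc X$. Parallel edges are allowed.
\item One equiprobable message for each closed path of length $n$. The number $M$ of closed paths is at least $2^k$.
\end{enumerate}
The codeword of a message is the sequence of labels on its path, transmitted in an arbitrary fixed order.
\end{definition}

Conventional trellises are the case $|\mc S_0|=1$. States are counted after every channel symbol. Since every closed path is a message, an outer code such as a cyclic redundancy check must be included in the state.

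Let $B$ be a standard Brownian motion on $[0,1]$, and view this interval as the circle $\T=\mathbb R/\Z$. For an arc $A$ of length $0<|A|<1$, let $B(A)$ be the total increment of $B$ along $A$. Put $G=B(\T)=B(1)$ and $b(A)=B(A)-|A|G$. The bridge $b$ is independent of the standard normal variable $G$.

\begin{definition}
For $a>0$, the trellis penalty and its mean are
\begin{equation}
\label{eq:T}
T_a=\sup_A\frac{(-b(A)-a)^+}{|A|},\qquad \psi(a)=\E[T_a].
\end{equation}
For real $k$ and $\nu>0$, the trellis normal approximation is
\begin{equation}
\label{eq:Psi}
\Psi_n(k,\nu)=\E\,Q\!\left(\frac{nC-k}{\sqrt{nV}}-T_{\nu/\sqrt{nV}}\right).
\end{equation}
For $\nu\le0$ we set $\Psi_n(k,\nu)=1$.
\end{definition}

Sufficiently short arcs contribute zero to \eqref{eq:T}, so $T_a$ is finite. It is convex and nonincreasing in $a$, and hence continuous. The function $\Psi_n$ is nondecreasing in $k$ and nonincreasing in $\nu$.

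To interpret \eqref{eq:Psi}, let $\Sigma(A)=nC|A|+\sqrt{nV}B(A)$ model the information received along $A$. Substituting $B(A)=b(A)+|A|G$ shows that for $\nu>0$,
\begin{equation}
\label{eq:arcs}
1-\Psi_n(k,\nu)=\P\big[\Sigma(\T)\ge k\ \text{ and }\ \Sigma(A)\ge k|A|-\nu\text{ for every arc }A\big].
\end{equation}
Thus the block must supply $k$ bits, and no arc may fall more than $\nu$ bits short of its share.

\subsection{A Converse for All Trellis Codes}
We allow list decoding, because an IR-NTC receiver makes several guesses.

\begin{theorem}
\label{thm:converse}
For a symmetric channel there is a constant $K$ with the following property. For all $n\ge3$ and $k,\nu\ge0$, every $(n,k,\nu)$ trellis code, under any decoder that outputs at most $n$ messages, has average error probability
\begin{equation}
\epsilon\ge\Psi_n(k-K\log n,\ \nu+K\log n)-Kn^{-3}.
\end{equation}
\end{theorem}

Appendix~\ref{app:converse} proves this in three steps. First, the window argument of \cite{Viterbi} is applied to all arcs at once: on each arc, the received information must suffice to reject every detour confined to that arc. Second, counting inequalities restrict the numbers of detours that a trellis with $2^\nu$ states can have. Third, log-concavity shows that the uniform profile in \eqref{eq:arcs} is the best one compatible with these restrictions.

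\subsection{The Distribution of the Trellis Penalty}
Let $\He_i$ be the probabilists' Hermite polynomials, so that $\He_2(x)=x^2-1$. For $i\ge1$ define
\begin{equation}
\label{eq:mi}
m_i(a,t)=2^it^{i-1}\sum_{j\ge i}\binom{j-1}{i-1}\He_{i+1}(t+2ja)\,e^{-2ja(t+ja)}.
\end{equation}

\begin{theorem}
\label{thm:law}
For all $a,t>0$,
\begin{align}
\P[T_a>t]&=\sum_{i\ge1}\frac{(-1)^{i-1}}{i!}\,m_i(a,t),\label{eq:series}\\
\P[T_a>t]&\le8(1+t^2)e^{-2at}.\label{eq:tail}
\end{align}
The function $\psi$ is finite, positive, convex and nonincreasing, and
\begin{equation}
\label{eq:psi}
\psi(a)\sim\frac{\ln(1/a)}{a}\quad(a\to0),\qquad \psi(a)\sim4a\,e^{-2a^2}\quad(a\to\infty).
\end{equation}
\end{theorem}

See Appendix~\ref{app:law} for the proof. As $t\to0$, the series reduces to Kuiper's formula \cite{Kuiper} for the range of a Brownian bridge.

\section{Rate-Compatible Codes That Meet the Converse}
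\label{sec:codes}

\subsection{The Code Family}
\label{sec:family}
Let $1\le\nu\le k$ be integers. If $\nu>k$, we use the construction with $\nu=k$. A message is a binary vector $u$ indexed by $\Z_k$. In section $t\in\Z_k$, the shift register holds
\begin{equation}
s_t(u)=(u_t,u_{t-1},\dots,u_{t-\nu+1}).
\end{equation}
Let $v_1,v_2,\dots=0,\frac12,\frac14,\frac34,\frac18,\dots$ be the van der Corput (bit-reversal) sequence, and put $\pi(j)=\lfloor kv_j\rfloor$. The $j$th transmitted symbol is
\begin{equation}
\label{eq:encoder}
x_j(u)=f_j\big(s_{\pi(j)}(u)\big),\qquad f_j:\{0,1\}^\nu\to\mc X.
\end{equation}
The map $\pi$ is a puncturing order that keeps the transmitted symbols evenly spread over the sections.

For every $n$, the first $n$ symbols form an $(n,k,\nu)$ trellis code. To see this, sort the symbols by section and take the register as the state. An edge records the message bits, if any, that enter the register between consecutive symbols.

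\subsection{The Decoding Error Trajectory}
\begin{theorem}
\label{thm:achieve}
For a symmetric channel there is a constant $K$ with the following property. For all integers $k,\nu\ge1$ there are maps $f_1,f_2,\dots$ such that, simultaneously for all $n\ge\max\{3,k/(2C)\}$, maximum-likelihood decoding of the first $n$ symbols has average error probability
\begin{equation}
\epsilon_n\le\Psi_n(k+K\log n,\ \nu-K\log n)+Kn^{-3}.
\end{equation}
On a binary-input output-symmetric channel the maps $f_j$ can be taken linear, which gives a punctured, time-varying, tail-biting convolutional code.
\end{theorem}

Together, Thms.~\ref{thm:converse} and \ref{thm:achieve} identify $n\mapsto\Psi_n(k,\nu)$ as the decoding error trajectory that replaces the RCSP trajectory under a state constraint. At this precision, rate compatibility costs nothing. On binary-input output-symmetric channels, nonlinear trellises also gain nothing.

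\subsection{Consequences for the Second-Order Rate}
Let $k^*(n,\epsilon,\nu)$ be the largest integer $k$ for which some $(n,k,\nu)$ trellis code has error probability at most $\epsilon$. Let $z_\epsilon(a)$ be the solution $z$ of $\E\,Q(z-T_a)=\epsilon$.

\begin{corollary}
\label{cor:rate}
Fix a symmetric channel, $\epsilon\in(0,1)$ and $a_0>0$. Uniformly over integers $\nu\ge a_0\sqrt{nV}$,
\begin{equation}
\label{eq:rate}
k^*(n,\epsilon,\nu)=nC-\sqrt{nV}\,z_\epsilon\big(\nu/\sqrt{nV}\big)+O(\log n),
\end{equation}
where the implied constant may depend on $\epsilon$ and $a_0$. For any sequence $\nu=\nu_n$, we have $k^*=nC-\sqrt{nV}Q^{-1}(\epsilon)+o(\sqrt n)$ if and only if $\nu/\sqrt n\to\infty$.
\end{corollary}

The limiting statement does not need symmetry. For an input distribution $P'$, let $I(P',W)$ be the mutual information and $V(P',W)$ the conditional information variance \cite{PPV10}.

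\begin{theorem}
\label{thm:dmc}
Consider a DMC for which $V(P',W)$ has the same value $V>0$ for every capacity-achieving $P'$. Suppose that $\nu/\sqrt{nV}\to a\in(0,\infty)$ and $(nC-k)/\sqrt{nV}\to z\in\mathbb R$. Then the minimum error probability of $(n,k,\nu)$ trellis codes converges to $\E\,Q(z-T_a)$.
\end{theorem}

Appendix~\ref{app:achieve} proves the three results of this section.

\section{Expected Latency of IR-NTC}
\label{sec:latency}

\subsection{The Memory Limitation}
\begin{definition}
A $(k,\nu)$ IR-NTC system consists of:
\begin{enumerate}
\item An infinite codeword for each message, such that for every $n$ the length-$n$ prefixes form an $(n,k,\nu)$ trellis code. The trellis and its coordinate order may depend on $n$.
\item Decoders $g_n(Y^n)$ for $n\ge1$.
\item The stopping time $\tau$, which is the first $n$ at which $g_n(Y^n)$ is the transmitted message.
\end{enumerate}
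Codewords and decoders may depend on common randomness, provided that 1) holds for each realization. Let $\ell^*(k,\nu)$ be the infimum of $\E[\tau]$ over all such systems.
\end{definition}

As in \cite{CWSW}, feedback is used only to end the transmission, and the final decision is always correct.

\begin{theorem}
\label{thm:latency}
Consider a symmetric channel and integers $k\to\infty$ and $\nu$ with $\nu/\log k\to\infty$. With $\sigma=\sqrt{Vk/C}$,
\begin{equation}
\label{eq:latency}
\ell^*(k,\nu)=\frac kC+(1+o(1))\,\frac{\sigma}{C}\,\psi\Big(\frac\nu\sigma\Big)+O(\log k).
\end{equation}
This latency is attained by a repeated IR-NTC system that uses the code \eqref{eq:encoder} and restarts after $N=(1+o(1))k/C$ symbols.
\end{theorem}

The proof is in Appendix~\ref{app:latency}. Substituting \eqref{eq:psi} into \eqref{eq:latency} gives three regimes.

\begin{corollary}
\label{cor:regimes}
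Under the assumptions of Thm.~\ref{thm:latency}, the excess latency $\ell^*(k,\nu)-k/C$ is:
\begin{enumerate}
\item $(1+o(1))\frac{Vk}{2C^2\nu}\ln\frac{k}{\nu^2}$, if $\nu=o(\sqrt k)$.
\item $(1+o(1))\,\sigma\psi(a)/C$, if $\nu/\sigma\to a\in(0,\infty)$.
\item $k^{1/2-2c^2+o(1)}$ if $\nu\sim c\,\sigma\sqrt{\ln k}$ with $0<c<\frac12$, and $O(\log k)$ if
\begin{equation}
\nu\ge\nu_0(k)=\tfrac12\sqrt{(Vk/C)\ln k}.
\end{equation}
\end{enumerate}
\end{corollary}

\subsection{Numerical Results}
Integrating the leading terms of \eqref{eq:series} gives $\psi(1)\approx0.744$, $\psi(1.5)\approx0.076$ and $\psi(2)\approx0.003$. The penalty therefore falls quickly once $\nu$ exceeds $\sigma$.

Table~\ref{tbl:threshold} evaluates $\nu_0(k)$ for the BSC used in \cite{CWSW}. The $64$-state code of that paper has register length $\nu=7$. It lies above the threshold for $k\le32$ and below it for $k=64$, which agrees with the reported simulations. For latencies of roughly $200$ to $600$ symbols, the threshold grows from about $15$ to about $28$. These values are only indicative, since at such lengths the $O(\log n)$ terms in our bounds are not small compared with $\nu$.

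\begin{table}[h]
\centering
\caption{Memory threshold for the BSC with $p=0.0789$ ($C=0.602$, $V=0.913$).}
\label{tbl:threshold}
\begin{tabular}{c|ccccc}
$k$&16&32&64&128&360\\ \hline
$k/C$&27&53&106&213&598\\ \hline
$\nu_0(k)$&4.1&6.5&10.1&15.4&28.4
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}
On symmetric channels, a limit on the number of trellis states adds the variable $T_a$ to the normal approximation. This variable governs both the second-order rate without feedback and the expected latency of IR-NTC. Asymptotically, the loss of time-varying tail-biting convolutional codes with limited memory is shared by every trellis code with the same number of states.

Three questions remain open. The codes here are time-varying, and we have not shown that puncturing a time-invariant mother code of fixed rate attains the same trajectory. The $O(\log n)$ terms, which matter at the shortest blocklengths, are not identified. Finally, the converse concerns state complexity only. It does not bound the running time of list or sequential decoders, which explore a small part of a larger trellis, and the corresponding limits for such decoders are not addressed here.

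\appendices

\section{Proof of the Converse}
\label{app:converse}
We use two classical results. The first is Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

The second is the strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT}. Let $S_m$ be the partial sums of i.i.d. variables with mean $C$, variance $V$ and a moment generating function that is finite near zero. They can be coupled with a standard Brownian motion $B'$ so that
\begin{equation}
\P\Big[\max_{m\le n}|S_m-mC-\sqrt V B'(m)|>c_1\ln n+x\Big]\le c_2e^{-c_3x}
\end{equation}
for all $x>0$, where $c_1,c_2,c_3>0$ depend only on the distribution. Identify position $j$ with the cell $[(j-1)/n,j/n)$ of $\T$, and let $S_A$ be the sum over the cells in $A$. After rescaling, with probability $1-O(n^{-3})$,
\begin{equation}
\label{eq:kmt}
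|S_A-\Sigma(A)|\le K_1\log n\quad\text{for $A=\T$ and for every arc $A$ made of cells.}
\end{equation}

Fix a trellis code with $M$ closed paths, and let $\Omega$ be the transmitted path. Group the positions, in trellis order, into $r\ge3$ consecutive nonempty segments indexed by $\Z_r$. A \emph{proper arc} is a set of $j$ cyclically consecutive segments with $1\le j\le r-1$. Let $\mc A$ consist of the proper arcs and $\Z_r$, so that $|\mc A|\le r^2$. In the next three lemmas, $|A|$ counts segments.

For $A\subseteq\Z_r$, let $\Omega_A$ be the restriction of $\Omega$ to $A$. Let $M_A$ be the number of closed paths that agree with $\Omega$ outside $A$. Then $M_{\Z_r}=M$. For a proper arc, $M_A$ is the number of paths across $A$ between the two boundary states of $\Omega$.

\begin{lemma}
\label{lem:test}
For any output densities $q_1,\dots,q_n$, let $S_A$ be the sum of $\log(W(Y_j|X_j)/q_j(Y_j))$ over the positions in $A$. For a decoder $\mc L$ with list size at most $L$ and any $\Delta>0$,
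\begin{equation}
\P[\Omega\in\mc L(Y^n),\ S_A<\log M_A-\Delta]\le L2^{-\Delta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on $\Omega_{A^c}$ and $Y_{A^c}$. Then $\Omega$ is uniform on $M_A$ paths. On the event considered, the joint density $W(y_A|x_A(\omega))/M_A$ of the path and the remaining outputs is at most $2^{-\Delta}\prod_jq_j(y_j)$, with the product over the positions in $A$. For each $y_A$, at most $L$ paths are listed. Summing over these paths and integrating over $y_A$ gives the bound.
\end{IEEEproof}

\begin{lemma}
\label{lem:count}
Let $\Delta>0$, and let $h_j$ be the average of $\log M_A$ over the $r$ proper arcs of length $j$. With probability at least $1-3r^42^{-\Delta}$, there is a number $c=c(\Omega)\ge0$ such that
\begin{equation}
\label{eq:profile}
h_j\ge\frac jr\log M-\nu-3\Delta-c\Big(\frac jr-\frac12\Big),\qquad1\le j\le r-1.
\end{equation}
\end{lemma}
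\begin{IEEEproof}
We begin with three inequalities for proper arcs $A$ and $A'$:
\begin{align}
\E\Big[\frac{M_AM_{A'}}{M_{A\cup A'}M_{A\cap A'}}\Big]&\le1,\label{eq:c1}\\
\E\Big[\frac{M_{A\cup A'}}{M_AM_{A'}}\Big]&\le2^\nu\quad\text{if $A,A'$ are disjoint and adjacent, with $|A|+|A'|<r$},\label{eq:c2}\\
\E\Big[\frac{M}{M_AM_{A^c}}\Big]&\le2^{2\nu}.\label{eq:c3}
\end{align}
They are forms of the submodularity of entropy and of the cut-set bound \cite{CFV,RB}.

For \eqref{eq:c1}, let $p$ denote the marginal probabilities of $\Omega$, so that $M_A=Mp(\Omega_{A^c})$. Let $\alpha,\alpha',\zeta$ range over the restrictions to $A'\setminus A$, $A\setminus A'$ and $(A\cup A')^c$. The expectation is at most $\sum p(\alpha,\zeta)p(\alpha',\zeta)/p(\zeta)=1$.

For \eqref{eq:c2}, condition on $\Omega$ outside $A\cup A'$. Then $M_AM_{A'}/M_{A\cup A'}$ is the conditional probability of the state that $\Omega$ visits between $A$ and $A'$. The mean of its reciprocal is the number of possible states, which is at most $2^\nu$. For \eqref{eq:c3}, use in the same way that $M_AM_{A^c}/M$ is the probability of the pair of boundary states of $A$.

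By Markov's inequality, with probability at least $1-3r^42^{-\Delta}$ none of these ratios exceeds $2^\Delta$ times its bound. On this event, take logarithms and average over rotations. In \eqref{eq:c1} use two arcs of length $j$ offset by $m$, and in \eqref{eq:c2} use two arcs of length $j$. With $e_j=\frac jr\log M-\nu-h_j$, we obtain
\begin{equation}
\label{eq:e}
e_{j-m}+e_{j+m}\le2e_j+\Delta,\qquad e_{2j}\ge2e_j-\Delta,\qquad e_j+e_{r-j}\le\Delta,
\end{equation}
whenever all indices lie in $\{1,\dots,r-1\}$.

Let $\hat e$ be the least concave majorant of $e$ on $[1,r-1]$. It is linear between consecutive integers. We claim that
\begin{equation}
\label{eq:hat}
e_j\le\hat e(j)\le e_j+\Delta.
\end{equation}
This is a standard stability property of concavity; compare \cite{HU}. To check it, subtract from $e$ its chord between two integers, and suppose the difference has minimum $-w$ between them, attained at $j$. Choose $m$ so that $j-m$ or $j+m$ is the nearer endpoint. The first inequality in \eqref{eq:e} gives $-w\le-2w+\Delta$. Hence no chord lies more than $\Delta$ above $e$, which proves \eqref{eq:hat}.

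Put $f=\hat e-3\Delta$. By \eqref{eq:e} and \eqref{eq:hat}, $f(2j)\ge2f(j)$ for integers $1\le j<r/2$. Also
\begin{equation}
f(r/2)=\tfrac12\big(f(\lfloor r/2\rfloor)+f(\lceil r/2\rceil)\big)\le0.
\end{equation}
Suppose that $f(j)>0$ for some integer $j<r/2$, and take the largest such $j$. Then $f(2j)>0$, so $2j\ge r/2$. Concavity now gives $f(r/2)>0$, a contradiction. Therefore $f(j)\le0$ for all $j\le r/2$.

Let $c/r$ be the slope of a supporting line of $f$ at $r/2$. If $c\ge0$, then $f(j)\le c(j/r-1/2)$ for all $j$. If $c<0$, then $f\le0$ to the right of $r/2$ as well, and the same inequality holds with $c=0$. Since $e_j\le f(j)+3\Delta$, this proves \eqref{eq:profile}.
\end{IEEEproof}

A positive $c$ permits fewer detours on long arcs in exchange for more on short arcs. The next lemma shows that this exchange never helps.

\begin{lemma}
\label{lem:gauss}
Let $\xi_1,\dots,\xi_r$ be i.i.d. Gaussian, and put $\xi_A=\sum_{j\in A}\xi_j$. Let $(t_A)_{A\in\mc A}$ be thresholds with $t_{\Z_r}=\kappa$. Suppose that for some $c\ge0$ and every $1\le j\le r-1$, the average of $t_A$ over arcs of length $j$ is at least $\kappa j/r-\nu'-c(j/r-1/2)$. Then
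\begin{equation}
\P[\xi_A\ge t_A\ \forall A\in\mc A]\le\P\Big[\xi_{\Z_r}\ge\kappa,\ \xi_A\ge\frac{\kappa|A|}r-\nu'\text{ for all proper }A\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
As a function of the thresholds, the left side is log-concave by Pr\'ekopa's theorem, and it is invariant under rotations of $\Z_r$. Averaging the thresholds over all rotations therefore cannot decrease it. Neither can lowering them. We may thus assume that $t_A=\kappa|A|/r-\nu'-cw_A$ for proper $A$, where $w_A=|A|/r-1/2$.

Put $D=\xi_{\Z_r}-\kappa$ and $\beta_A=\xi_A-(|A|/r)\xi_{\Z_r}$. The vector $\beta$ is centered Gaussian and independent of $D$. The constraint on $\Z_r$ is $D\ge0$, and the constraint on a proper arc is
\begin{equation}
\beta_A+(D+c)w_A\ge-(\nu'+D/2).
\end{equation}
Since $\beta_{A^c}=-\beta_A$ and $w_{A^c}=-w_A$, the constraints on all proper arcs are together equivalent to
\begin{equation}
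|\beta_A+(D+c)w_A|\le\nu'+D/2\quad\text{for all proper }A.
\end{equation}
For fixed $y$, the function $s\mapsto\P[|\beta_A+sw_A|\le y\ \forall A]$ is even and log-concave. It is therefore nonincreasing for $s\ge0$, which is Anderson's inequality \cite{Anderson}. Conditioned on any value $D\ge0$, replacing $D+c$ by $D$ cannot decrease the probability. This replaces $c$ by $0$ and proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:converse}]
Take $r=n$, $q_j=q$ and $\Delta=7\log n$. Lem.~\ref{lem:test} and a union bound give
\begin{equation}
1-\epsilon\le\P[S_A\ge\log M_A-\Delta\ \forall A\in\mc A]+O(n^{-3}).
\end{equation}
By symmetry, the variables $i(X_j;Y_j)$ are i.i.d. and independent of $\Omega$. Condition on a path for which \eqref{eq:profile} holds; the other paths have total probability $O(n^{-3})$. By \eqref{eq:kmt}, at a further cost of $O(n^{-3})$ we may replace $S_A$ by $\Sigma(A)$ and $\Delta$ by $\Delta'=\Delta+K_1\log n$. Lem.~\ref{lem:gauss} then applies with
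\begin{equation}
t_A=\log M_A-\Delta',\qquad\kappa=\log M-\Delta',\qquad\nu'=\nu+3\Delta+\Delta'.
\end{equation}
Measuring arcs again by their length in $\T$, we get
\begin{equation}
1-\epsilon\le\P[\Sigma(\T)\ge\kappa,\ \Sigma(A)\ge\kappa|A|-\nu'\text{ for all arcs made of cells}]+O(n^{-3}).
\end{equation}

It remains to pass to arbitrary arcs. With probability $1-O(n^{-3})$, the oscillation of $\sqrt{nV}B$ on every cell is at most $\log n$. Given an arc $A$, let $A'$ be the union of the cells that meet it, which is an arc or all of $\T$. Then $\Sigma(A)\ge\Sigma(A')-2C-2\log n$. Also $\kappa|A'|\ge\kappa|A|-\Delta'$, because $\kappa\ge-\Delta'$. The constraints therefore extend to all arcs once $\nu'$ is increased by $O(\log n)$. Equation \eqref{eq:arcs}, the inequality $\log M\ge k$ and the monotonicity of $\Psi_n$ finish the proof.
\end{IEEEproof}

\section{Proofs for Rate-Compatible Codes}
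\label{app:achieve}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:achieve}]
We use the usual decomposition into error events \cite{Viterbi,Forney}. Choose the maps $f_j$ independently, each with pairwise independent values of law $P$. For a binary-input output-symmetric channel, take $f_j$ to be a uniformly random affine function. Its constant term does not affect the error probability and can be removed at the end. Ties are counted as errors.

Let $u$ be sent. For $d\ne0$, put $J(d)=\{t:s_t(d)\ne0\}$. This set is the union of the windows $\{t,\dots,t+\nu-1\}$ over all $t$ with $d_t=1$. If $J(d)\ne\Z_k$, split it into maximal arcs $J_1,J_2,\dots$, and let $d^{(l)}$ equal $d$ on $J_l$ and zero elsewhere. Then $J(d^{(l)})=J_l$, and $s_t(d^{(l)})=s_t(d)$ for $t\in J_l$. The likelihood ratio of $u+d$ to $u$ is thus the product of the ratios of the messages $u+d^{(l)}$ to $u$. An error therefore requires a ratio of at least one for some $d$ such that $J(d)$ is a single arc or $\Z_k$.

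For a proper arc $J$ with $|J|\ge\nu$, put $\rho_J=|J|-\nu+1$, and put $\rho_{\Z_k}=k$. There are at most $k^2$ such sets $J$, and at most $2^{\rho_J}$ differences have $J(d)=J$. When $\nu\ge k$, only $J=\Z_k$ occurs. Define
\begin{equation}
S_J=\sum_{j\le n:\ \pi(j)\in J}i(X_j;Y_j),\qquad\mc H_n=\{S_J\ge\rho_J+7\log n\text{ for all these }J\}.
\end{equation}
Given $u$, $X^n$ and $Y^n$, pairwise independence shows that the likelihood ratio of $u+d$ has mean $2^{-S_{J(d)}}$. Markov's inequality, a union bound and $k\le2Cn$ give
\begin{equation}
\label{eq:ensemble}
\P[\text{error at }n,\ \mc H_n]\le k^2n^{-7}\le4C^2n^{-5}.
\end{equation}
Multiply by $n^3$ and sum over the admissible $n$. The sum is at most $8C^2$. Hence there is one realization of the maps for which the probability in \eqref{eq:ensemble} is at most $8C^2n^{-3}$ for every admissible $n$.

By symmetry, the information densities are i.i.d. for every realization of the maps. It remains to bound $\P[\mc H_n^c]$, and we may assume $\nu>K\log n$. The binary expansion of $n$ splits $v_1,\dots,v_n$ into at most $\log n+1$ equally spaced grids on $\T$. The number $n_J$ of symbols in $J$ therefore satisfies $|n_J-n|J|/k|\le\log n+1$, and so
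\begin{equation}
\label{eq:disc}
|J|\le kn_J/n+2C(\log n+1).
\end{equation}
After sorting by section, these symbols form an arc of $n_J$ cells, possibly empty or all of $\T$.

Suppose that \eqref{eq:kmt} holds, together with the event in \eqref{eq:arcs} for the parameters $(k+K\log n,\nu-K\log n)$. Then
\begin{equation}
S_{\Z_k}\ge k+(K-K_1)\log n,\qquad S_J\ge kn_J/n-\nu+(K-K_1)\log n.
\end{equation}
The second inequality also holds when $n_J=0$ or $n_J=n$. By \eqref{eq:disc}, these inequalities imply $\mc H_n$ if $K$ is large. Thus $\P[\mc H_n^c]\le\Psi_n(k+K\log n,\nu-K\log n)+O(n^{-3})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Cor.~\ref{cor:rate}]
Let
\begin{equation}
\label{eq:F}
F(a,z)=1-\E\,Q(z-T_a)=\P[G+z\ge0,\ B(A)+z|A|+a\ge0\ \forall A].
\end{equation}
Pr\'ekopa's theorem, applied to finitely many arcs and followed by a limit, shows that $F$ is log-concave. Hence $z_\epsilon$ is convex on $(0,\infty)$. It is also finite and nonincreasing, so it is Lipschitz on $[a_0/2,\infty)$. On this interval it lies between $Q^{-1}(\epsilon)$ and $z_\epsilon(a_0/2)$.

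Let $\phi$ be the standard normal density. Since $0\le T_a\le T_{a_0/2}$ for $a\ge a_0/2$, the derivative $\partial_zF=\E\,\phi(z-T_a)$ is bounded away from zero for such $a$ and bounded $z$. Changing $a$ by $O(n^{-1/2}\log n)$ and $\epsilon$ by $O(n^{-3})$ therefore changes $z_\epsilon(a)$ by $O(n^{-1/2}\log n)$. Thms.~\ref{thm:converse} and \ref{thm:achieve} now give \eqref{eq:rate}.

Since $\psi(a)>0$, we have $z_\epsilon(a)>Q^{-1}(\epsilon)$ for every finite $a$. Since $T_a\to0$, we have $z_\epsilon(a)\to Q^{-1}(\epsilon)$ as $a\to\infty$. The last assertion follows because $k^*$ is nondecreasing in $\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:dmc}]
Averaged over the ensemble of Thm.~\ref{thm:achieve}, the information densities are i.i.d. with mean $C$ and variance $V$. Here we use that the conditional and unconditional information variances agree for a capacity-achieving input. The proof of that theorem therefore applies at each single blocklength. Achievability follows from the continuity of $F$.

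For the converse, fix $r=2^p\ge4$ and use segments of lengths $n_l=n/r+O(1)$. For each tuple of segment types $(P_1,\dots,P_r)$, apply Lem.~\ref{lem:test} with the output distribution $P_lW$ on segment $l$. There are at most $(n+1)^{r|\mc X|}$ tuples, so with $\Delta=(\log n)^2$ all exceptional events have total probability $o(1)$. We may thus use, for each path, the tuple of its own codeword.

Given the path, the segment sums are independent, with means $n_lI(P_l,W)\le n_lC$ and variances $n_lV(P_l,W)$. Their per-letter second and third absolute central moments are bounded uniformly over types \cite{PPV10}.

If $I(P_l,W)<C-n^{-1/4}$ for some $l$, Chebyshev's inequality shows that the constraint on $\Z_r$ holds with probability $o(1)$. For all other paths, continuity and compactness give $V(P_l,W)=V+o(1)$ uniformly. By the Berry--Esseen theorem, the centered segment sums divided by $\sqrt{nV}$ then converge, uniformly over these paths, to i.i.d. $\mc N(0,1/r)$ variables. The limiting joint distribution function of the arc sums is continuous, so the convergence is also uniform over thresholds.

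Raising the means to $n_lC$ can only increase the probability that all constraints hold. Lems.~\ref{lem:count} and \ref{lem:gauss}, with $\log M\ge k$, now give
\begin{equation}
\limsup_{n\to\infty}(1-\epsilon)\le\P\big[G+z\ge0,\ B(A)+z|A|+a\ge0\text{ for all $A$ with endpoints in }2^{-p}\Z\big].
\end{equation}
As $p\to\infty$, the right side decreases to $F(a,z)$ by continuity of $B$.
\end{IEEEproof}

\section{The Distribution of the Trellis Penalty}
\label{app:law}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:law}]
The event $T_a>t$ says that $b(A)+t|A|<-a$ for some arc. In other words, a Brownian bridge from $0$ to $t$ drops by more than $a$ along some arc. This event is invariant under cyclic shifts of the increments.

Let $H_t$ be the first time at which a Brownian motion reaches $t$. Bertoin, Chaumont and Pitman \cite{BCP} showed that a bridge from $0$ to $t>0$ on $[0,1]$, cyclically shifted at a suitable random time, has the law of Brownian motion conditioned on $H_t=1$. Call the shifted path $X$. Since $X\le t$, an arc that wraps around from $s$ to $s'<s$ has increment $t-X(s)+X(s')\ge X(s')-X(0)$. Such arcs can therefore be ignored. Consequently,
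\begin{equation}
\P[T_a>t]=\P[\Lambda\ge1\mid H_t=1],
\end{equation}
where $\Lambda$ counts the excursions below the running maximum, before $H_t$, whose depth exceeds $a$.

We now use standard excursion theory \cite[Ch.~XII]{RY}; the computation is a variant of Taylor's formula \cite{Taylor}. Indexed by the level of the maximum, the excursions form a Poisson process. Those deeper than $a$ occur at rate $1/a$. Each of them consists of a three-dimensional Bessel process run up to $a$, followed by a Brownian motion run back to zero. Put $\mu=\sqrt{2\lambda}$. Weighted by $e^{-\lambda\cdot\text{duration}}$, their rate is
\begin{equation}
\frac1a\cdot\frac{\mu a}{\sinh\mu a}\cdot e^{-\mu a}=2\mu\sum_{j\ge1}e^{-2j\mu a}.
\end{equation}
Since $\E[e^{-\lambda H_t}]=e^{-\mu t}$, the Poisson formula for the falling factorials $(\Lambda)_i$ gives
\begin{equation}
\label{eq:laplace}
\E[e^{-\lambda H_t}(\Lambda)_i]=e^{-\mu t}\Big(2t\mu\sum_{j\ge1}e^{-2j\mu a}\Big)^i=(2t)^i\sum_{j\ge i}\binom{j-1}{i-1}\mu^ie^{-\mu(t+2ja)}.
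\end{equation}
The density of $H_x$ is $xs^{-3/2}\phi(x/\sqrt s)$. Differentiating $i$ times in $x$ shows that $\mu^ie^{-\mu x}$ is the Laplace transform of $s^{-(i+2)/2}\He_{i+1}(x/\sqrt s)\phi(x/\sqrt s)$. The transform of its absolute value decays exponentially in $x$, so \eqref{eq:laplace} can be inverted term by term. Dividing by the density of $H_t$ gives, for almost every $s$,
\begin{equation}
\label{eq:moments}
\E[(\Lambda)_i\mid H_t=s]=m_i(a/\sqrt s,\,t/\sqrt s).
\end{equation}

The bound $|\He_{i+1}(x)|\le\E(|x|+|G|)^{i+1}$ shows that the terms of the double series \eqref{eq:series} with a given $j$ have absolute sum at most $e^{O(j)-2j^2a^2}$, locally uniformly in $(a,t)$. The series thus converges absolutely to a continuous function. Inclusion--exclusion and Brownian scaling prove \eqref{eq:series} at $(a/\sqrt s,t/\sqrt s)$ for almost every $s$. The left side is monotone in $s$, so the identity holds for every $s$.

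Markov's inequality and the Cauchy--Schwarz inequality, applied to $\Lambda$ and extended by continuity, give
\begin{equation}
\label{eq:second}
\P[T_a>t]\le m_1,\qquad m_1^2\le(m_1+m_2)\,\P[T_a>t].
\end{equation}
Since $(t+2ja)^2e^{-2j^2a^2}\le2t^2+2$, we have $m_1\le4(1+t^2)\sum_{j\ge1}e^{-2jat}$. This proves \eqref{eq:tail} when $at\ge1$. When $at<1$, the right side of \eqref{eq:tail} exceeds one. Hence $\psi$ is finite. It inherits convexity and monotonicity from $T_a$.

As $a\to\infty$, uniformly in $t>0$,
\begin{equation}
m_1\sim2\big((t+2a)^2-1\big)e^{-2a(t+a)},\qquad m_2/m_1\to0.
\end{equation}
By \eqref{eq:second}, $\psi(a)\sim\int_0^\infty m_1\,dt\sim4ae^{-2a^2}$. Monotonicity then shows that $\psi$ is positive everywhere.

As $a\to0$, put $t_a=a^{-1}\ln(1/a)$ and fix $\eta\in(0,1)$. Uniformly in $t\ge(1-\eta)t_a$,
\begin{equation}
m_1\sim2t^2e^{-2at},\qquad m_2\sim m_1^2.
\end{equation}
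At $t=(1-\eta)t_a$ we have $m_1\to\infty$, so \eqref{eq:second} gives $\P[T_a>t]\to1$. On the other hand,
\begin{equation}
\int_{(1+\eta)t_a}^\infty m_1\,dt=O\big(t_a^2a^{1+2\eta}\big)=o(t_a).
\end{equation}
Since $\eta$ is arbitrary, $\psi(a)\sim t_a$.
\end{IEEEproof}

\section{Proof of the Latency Expansion}
\label{app:latency}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:latency}]
Let $K$ be large enough for Thms.~\ref{thm:converse} and \ref{thm:achieve}, and let $K_2$ be a large constant. Put
\begin{equation}
\gamma=2K\log k,\qquad\delta=\frac{K_2\log k}{\min\{\nu,\sqrt k\}},\qquad N_\pm=\Big\lceil\frac{(1\pm\delta)k}C\Big\rceil,\qquad\sigma_n=\sqrt{nV}.
\end{equation}
Then $\delta\to0$, $\gamma=o(\nu)$ and $\gamma=o(\delta k)$. The variable $sT_{w/s}=\sup_A(-sb(A)-w)^+/|A|$ is nondecreasing in $s>0$ and nonincreasing in $w>0$. Define
\begin{equation}
a_\pm=\frac{\nu\mp\gamma}{\sigma_{N_\pm}},\qquad Z_\pm=\sigma_{N_\pm}T_{a_\pm},\qquad p_n(y)=\P[nC+\sigma_nG<y],
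\end{equation}
so that $Z_-\le Z_+$.

The event $\tau\le n$ says that the message is in the list $\{g_1,\dots,g_n\}$. For $N_-\le n\le N_+$, Thm.~\ref{thm:converse}, applied to each realization of the common randomness, shows that every system satisfies
\begin{equation}
\label{eq:low}
\P[\tau>n]\ge\E\,p_n(k-\gamma+Z_-)-O(k^{-3}).
\end{equation}
In the same range, the family of Thm.~\ref{thm:achieve} satisfies
\begin{equation}
\label{eq:up}
\epsilon_n\le\E\,p_n(k+\gamma+Z_+)+O(k^{-3}).
\end{equation}
Because $\delta\sqrt k\ge K_2\log k$, we have $p_n(k-\gamma)=1-O(k^{-3})$ for all $n\le N_-$. Since $\P[\tau>n]$ is nonincreasing in $n$, both \eqref{eq:low} and \eqref{eq:up} extend to $0\le n\le N_+$, with $\epsilon_0=1$.

We need three estimates. First, for $y>0$ the inequality $nC+\sigma_nG<y$ holds exactly when $n<\theta$, where
\begin{equation}
\sqrt\theta=\frac{\sqrt{VG^2+4Cy}-\sqrt VG}{2C}.
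\end{equation}
By the symmetry of $G$, $\E[\theta]=y/C+V/(2C^2)$. Thus, uniformly in $y>0$,
\begin{equation}
\label{eq:sum}
\sum_{n\ge0}p_n(y)=y/C+O(1).
\end{equation}
Second, \eqref{eq:tail} gives $\P[Z_+>x]\le8(1+x^2)e^{-c_4\nu x/k}$ for large $k$, where $c_4>0$ depends only on the channel. Since $\nu\delta\ge K_2\log k$, taking $K_2$ large yields
\begin{equation}
\label{eq:Ztail}
\P[Z_+>\delta k/2]=O(k^{-3}),\qquad\E[(Z_+-\delta k/2)^+]=o(1).
\end{equation}
Third, for $n\ge N_+$ the Gaussian tail bound gives $p_n(k+3\delta k/4)\le e^{-c_5\delta^2n}$ with a constant $c_5>0$. Therefore
\begin{equation}
\label{eq:Gtail}
\sum_{n\ge N_+}p_n(k+3\delta k/4)=O(k^{-3}).
\end{equation}

For the lower bound, replace $Z_-$ by $\min\{Z_-,\delta k/2\}$ in \eqref{eq:low} and sum over $n\le N_+$. By \eqref{eq:Gtail}, extending the sum on the right to all $n$ changes it by $o(1)$. Equations \eqref{eq:sum} and \eqref{eq:Ztail} then give
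\begin{equation}
\label{eq:L}
C\,\E[\tau]\ge k+\E[Z_-]-O(\log k).
\end{equation}

For the upper bound, send the first $N=N_+$ symbols of the family and restart if no decoding attempt has succeeded, as in \cite{CWSW}. At the start of each round, add to the message a fresh uniform offset taken from the common randomness. This makes the rounds i.i.d. Every symbol is still a function of a single register $s_t(u)$, so the result is a $(k,\nu)$ IR-NTC system. By \eqref{eq:up}, \eqref{eq:Ztail} and \eqref{eq:Gtail}, $\epsilon_N=O(k^{-3})$. Hence
\begin{equation}
\label{eq:U}
C\,\E[\tau]\le\frac{C}{1-\epsilon_N}\sum_{n=0}^{N-1}\epsilon_n\le k+\E[Z_+]+O(\log k).
\end{equation}

Finally, let $a=\nu/\sigma$. We have $\E[Z_\pm]=\sigma_{N_\pm}\psi(a_\pm)$, with $\sigma_{N_\pm}\sim\sigma$ and $a_\pm=a(1+O(\delta))$. If $a>\log k$, then $\E[Z_\pm]$ and $\sigma\psi(a)$ are all $o(1)$ by \eqref{eq:psi}. If $a\le\log k$, then $\delta(1+a^2)\to0$. In this case $\psi(a_\pm)/\psi(a)\to1$. This follows from \eqref{eq:psi} along subsequences on which $a$ tends to $0$ or $\infty$, and from the continuity and positivity of $\psi$ along subsequences with a finite positive limit. Substituting into \eqref{eq:L} and \eqref{eq:U} proves \eqref{eq:latency}.
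\end{IEEEproof}

\end{document}
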